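\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
{\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\st}{\operatorname{st}}

\title{Representing Piecewise Linear Functions by Few Functions with Minimal Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Koutschan, Moser, Ponomarchuk and Schicho proved that a piecewise linear function on $\R^n$ is an integral linear combination of maxima of at most $n+1$ of its own affine-linear pieces. We strengthen this theorem in two respects at once. Suppose that $f$, which need not be convex, has $q$ convex pieces, and that $h+1$ is the least arity of any representation of $f$ by maxima. We show that $f$ is an integral linear combination of $O(q^{\lceil h/2\rceil})$ maxima of at most $h+1$ of its own pieces, with a constant that depends only on~$h$. The exponent is optimal. For the maxima with $h+1$ arguments we determine the worst case exactly: their number is one less than the number of facets of the cyclic $(h+1)$-polytope with $q$ vertices. We also settle the uniqueness conjecture of the same authors, which is true in general position and false otherwise.
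\end{abstract}

\section{Introduction}

A maxout neuron evaluates several affine-linear functions and returns the largest value; a ReLU neuron is the special case $\max(0,g)$. One layer of such neurons, followed by a linear output, computes a function
\begin{equation}\label{eq:rep}
  f=\alpha_1\max(A_1)+\dots+\alpha_s\max(A_s),
\end{equation}
where the $A_k$ are finite sets of affine-linear functions on $\R^n$. The cost of \eqref{eq:rep} is measured by its \emph{arity} $\max_k|A_k|$ and its \emph{length}~$s$. Every continuous piecewise linear function has such a representation, and this is the usual starting point for constructing ReLU networks \cite{ABMM,HBDS}. Since any maximum can be computed with two hidden ReLU layers \cite{BHRSY}, arity and length govern the size of the resulting network rather than its depth.

Wang and Sun \cite{WS} showed that arity $n+1$ always suffices. Koutschan, Moser, Ponomarchuk and Schicho \cite{KMPS} showed that one can moreover take integer coefficients, and arguments that are \emph{constituents} of $f$, that is, agree with $f$ on a non-empty open set. The bound $n+1$ is attained by $\max(0,x_1,\dots,x_n)$; see \cite{KMPS} and, independently, \cite{HBDS}. As in \cite{KMPS}, we say that $f$ has \emph{height} $h$ if the least arity of a representation \eqref{eq:rep} is $h+1$. The height of a given function was determined in \cite{KPS}, by a theorem that neither restricts the arguments to constituents nor bounds the length.

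Less is known about the length. A \emph{tiling} of $\R^n$ is a finite cover by $n$-dimensional convex polyhedra with disjoint interiors; the tiles need not meet face to face. We say that $f$ has \emph{at most $q$ pieces} if it is affine-linear on each tile of a tiling with at most $q$ tiles. For a function with $k\le q$ constituents, the theorem of \cite{KMPS} gives length $O(k^{n+1})$, hence $O(q^{n+1})$, and we know of no better general bound for $n\ge3$. In the plane, Zanotti \cite{Zan} obtained a linear bound, for which the pieces only have to be connected.

For $q\ge d+2$, let $N_j(q,d)$ be the number of $j$-dimensional faces of the cyclic polytope of dimension $d+1$ with $q$ vertices. Our main result, Theorem~\ref{thm:main}, says that a function of height $h\ge1$ with at most $q$ pieces is an integral linear combination of at most
\[
  N_0(q,h)+\dots+N_h(q,h)-1=O\bigl(q^{\lceil h/2\rceil}\bigr)
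\]
maxima of at most $h+1$ constituents. No more than $N_h(q,h)-1$ of these maxima have $h+1$ arguments. By Theorem~\ref{thm:lower}, the last number cannot be lowered for any $h$ and $q$, even if real coefficients and arbitrary arguments are allowed. So a single representation has the properties obtained in \cite{KMPS}, the least arity as in \cite{KPS}, and a length of optimal worst-case order. For $n=h=3$, for example, the bound drops from $O(q^4)$ to $O(q^2)$.

For convex $f$, cyclic polytopes are to be expected, because the epigraph is a convex polyhedron with at most $q$ facets. For other functions there is no such polyhedron, and we use a homology sphere built from the tiling in its place. We then expand the indicator function of the epigraph into products of indicator functions of half-spaces. Expansions of this kind for non-convex polyhedra go back to Edelsbrunner \cite{Ede}; what we add is control of the products that occur.

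Section~\ref{sec:sphere} constructs the homology sphere and counts faces. In Section~\ref{sec:upper} we use it to obtain a short representation of arity $n+1$. Section~\ref{sec:height} lowers the arity to its minimum and proves the main theorem. The matching lower bound is in Section~\ref{sec:lower}. In Section~\ref{sec:unique} we decide the conjecture of \cite{KMPS} that the output of their algorithm is independent of the choices made in it.

\section{Tilings and Homology Spheres}
\label{sec:sphere}

Let $d\ge1$, and let $(C_i)_{i\in I}$ be a tiling of $\R^{d+1}$ by pointed polyhedral cones with apex~$0$. Consider the arrangement of all hyperplanes spanned by facets of these cones. Its relatively open faces other than $\{0\}$ will be called \emph{cells}. We write $F\le G$ if $F\subseteq\overline G$. The union $\st(F)$ of all cells $G\ge F$ is the intersection of those open half-spaces of the arrangement that contain~$F$, so it is convex.

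Choose a point $b_F$ in every cell $F$. The chains of cells span a simplicial complex $\Sigma$ with vertices $b_F$, and the cones over its simplices form the barycentric subdivision of the arrangement. In particular, $|\Sigma|$ is a $d$-sphere. For a union $Z$ of cells, let $\Sigma[Z]$ be the subcomplex of chains of cells contained in~$Z$.

\begin{lem}\label{lem:convex}
If $Z$ is a non-empty convex union of cells, then $\Sigma[Z]$ is contractible.
\end{lem}

\begin{proof}
By convexity, $|\Sigma[Z]|\subseteq Z$. Every $y\in Z$ is uniquely a combination $\sum_F\lambda_Fb_F$ with positive coefficients over a chain. The largest cell of this chain contains $y$, and so it lies in~$Z$. Therefore
\[
  y\mapsto \sum_{F\subseteq Z}\lambda_Fb_F\Big/\sum_{F\subseteq Z}\lambda_F
\]
is a well-defined retraction of $Z$ onto $|\Sigma[Z]|$. A retract of a convex set is contractible.
\end{proof}

Let $Z_0,\dots,Z_j$ be pairwise disjoint convex unions of cells. We denote by $\X(Z_0,\dots,Z_j)$ the set of chains $\gamma=\gamma_0\cup\dots\cup\gamma_j$ in which $\gamma_l$ is a non-empty chain of cells in $Z_l$, and all cells of $\gamma_l$ are larger than all cells of $\gamma_{l+1}$. This set is ordered by inclusion. A poset is called contractible if its order complex is.

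\begin{lem}\label{lem:chains}
The poset $\X(Z_0,\dots,Z_j)$ is empty or contractible.
\end{lem}

\begin{proof}
For $j=0$ this is Lemma~\ref{lem:convex}. For $j>0$, deleting $\gamma_0$ defines an order-preserving map
\[
  \pi\colon\X(Z_0,\dots,Z_j)\to\X':=\X(Z_1\cap\overline{Z_0},\dots,Z_j\cap\overline{Z_0}).
\]
By induction, $\X'$ is empty or contractible. Quillen's fiber lemma \cite[Theorem~10.5]{Bj} says that $\pi$ is a homotopy equivalence if the poset $\{\gamma\mid\pi(\gamma)\supseteq\delta\}$ is contractible for every $\delta\in\X'$.

The map $\gamma\mapsto\gamma_0\cup\delta$ sends this poset to itself, preserves the order, and sends each element to a smaller or equal one. Hence the poset is homotopy equivalent to the image of the map. If $F$ is the largest cell of $\delta$, then the image is isomorphic to the face poset of $\Sigma[Z_0\cap\st(F)]$. The set $Z_0\cap\st(F)$ is convex, and it is non-empty because $F\subseteq\overline{Z_0}$. Now apply Lemma~\ref{lem:convex}.
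\end{proof}

We now assign each cell to one cone, using the familiar device of making tiles half-open by a generic direction (see, for instance, \cite{KV}). Fix a vector $w$ on none of the hyperplanes, and put
\[
  Y_i:=\{y\ne0\mid y+\varepsilon w\in\operatorname{int}C_i\text{ for all small }\varepsilon>0\}\subseteq C_i .
\]
For small $\varepsilon$, the point $y+\varepsilon w$ lies in an open cell that depends only on the cell of~$y$. So the $Y_i$ are unions of cells and partition $\R^{d+1}\setminus\{0\}$. They are convex, because $\operatorname{int}C_i$ and $C_i\setminus\{0\}$ are. Let $\nu(F)$ be the label $i$ with $F\subseteq Y_i$. The sets $\nu(\gamma)$, for all chains $\gamma$, form a simplicial complex $\Gamma$ with vertex set $I$, and $\nu\colon\Sigma\to\Gamma$ is a surjective simplicial map.

A $d$-dimensional complex is a \emph{homology $d$-sphere} if the link of every face $\tau$, including the empty face, has the $\F_2$-homology of a sphere of dimension $d-|\tau|$.

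\begin{prop}\label{prop:sphere}
The complex $\Gamma$ is a homology $d$-sphere.
\end{prop}

\begin{proof}
Write $i\rhd k$ if $i\ne k$ and $C_i\cap Y_k\ne\emptyset$. We claim that $i\rhd k$ and $k\rhd i$ exclude each other. Take a linear form $\lambda\ne0$ with $\lambda\ge0$ on $C_i$ and $\lambda\le0$ on $C_k$. If $y\in C_i\cap Y_k$, then $\lambda(y)=0$ and $\lambda(y+\varepsilon w)<0$, so $\lambda(w)<0$. In the same way, $k\rhd i$ implies $\lambda(w)>0$. This proves the claim.

If $G>F$ are cells with different labels, then $F\subseteq\overline G\subseteq C_{\nu(G)}$, so $\nu(G)\rhd\nu(F)$. By the claim, cells with equal labels are consecutive in any chain, and the order in which the labels appear is determined by the set of labels. Thus a non-empty face $\tau\in\Gamma$ has an ordering $i_0,\dots,i_j$ such that
\[
  \{\gamma\mid\nu(\gamma)=\tau\}=\X(Y_{i_0},\dots,Y_{i_j}).
\]
Let $z$ be a point in the relative interior of $\tau$. The fiber $\nu^{-1}(z)\subseteq|\Sigma|$ is a polytopal complex with one polytope for each chain $\gamma$ satisfying $\nu(\gamma)=\tau$, and the poset above is its face poset. By Lemma~\ref{lem:chains}, all fibers of $\nu$ are contractible.

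The rest is the argument of Wilder's monotone mapping theorem \cite{Wil}. By the Vietoris--Begle theorem \cite[Chapter~6]{Spa}, a closed surjection of paracompact spaces with acyclic fibers induces isomorphisms in cohomology. We apply it to $\nu$ and to its restriction over $|\Gamma|\setminus\{z\}$. All spaces involved are locally contractible, so we may use singular homology with coefficients in $\F_2$. It follows that $\Gamma$ has the homology of a $d$-sphere, and that
\[
  \widetilde H_{m-|\tau|}(\operatorname{lk}\tau)
  \cong H_m(|\Gamma|,|\Gamma|\setminus\{z\})
  \cong H_m(|\Sigma|,|\Sigma|\setminus\nu^{-1}(z))
  \cong H^{d-m}(\nu^{-1}(z)),
\]
where the last step is Alexander duality. The right-hand side is $\F_2$ for $m=d$ and zero otherwise.
\end{proof}

It remains to count faces. For $q\ge d+2$ we have \cite[Lecture~8]{Zie}
\begin{equation}\label{eq:cyclic}
  N_j(q,d)=\sum_{i=0}^{j+1}\binom{d+1-i}{j+1-i}\eta_i,
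\end{equation}
where $\eta_i=\eta_{d+1-i}=\binom{q-d-2+i}{i}$ for $i\le(d+1)/2$. For fixed $d$, this gives $N_j(q,d)=O(q^{\lceil d/2\rceil})$ for all $j$, and $N_d(q,d)=\Theta(q^{\lceil d/2\rceil})$. We call a simplicial complex \emph{$(q,d)$-bounded} if it has dimension at most $d$, at most $N_j(q,d)$ faces of dimension $j$ for each $j<d$, and at most $N_d(q,d)-1$ faces of dimension~$d$.

We need the hard Lefschetz theorem for homology spheres, due to Adiprasito \cite{Adi} and to Papadakis and Petrotou \cite{PP}. We use it in the form proved in \cite[Theorem~1.2 and Lemma~2.2]{KX}. Let $\Gamma$ be a homology $d$-sphere with one variable $x_i$ for each vertex. Let $\F=\F_2(a_{li})$ be a field of rational functions, and put $\theta_l=\sum_ia_{li}x_i$ for $l=1,\dots,d+1$. For a subcomplex $K\subseteq\Gamma$, let $\F[K]$ be the quotient of the polynomial ring by the monomials $x_\tau=\prod_{i\in\tau}x_i$ with $\tau\notin K$, and let $A(K)=\F[K]/(\theta_1,\dots,\theta_{d+1})$. Then:
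\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item for $i\le(d+1)/2$, multiplication by $(\sum_k x_k)^{d+1-2i}$ is an isomorphism $A(\Gamma)_i\to A(\Gamma)_{d+1-i}$;
\item for every facet $\tau$ of $\Gamma$, the monomial $x_\tau$ spans $A(\Gamma)_{d+1}$.
\end{enumerate}
The next lemma is not new. Its idea is due to Kalai \cite{Kal}, who treated subcomplexes of polytopes; the extension to spheres is noted in \cite[Section~6.1]{BDL}. We include a proof of the version that we need.

\begin{lem}\label{lem:count}
Let $q\ge d+2$. A proper subcomplex $K$ of a homology $d$-sphere $\Gamma$ with at most $q$ vertices in $K$ is $(q,d)$-bounded.
\end{lem}

\begin{proof}
The ring $A(K)$ is a quotient of a polynomial ring in $q-d-1$ variables, so $\dim A(K)_i\le\eta_i$ for $i\le(d+1)/2$. It is also a quotient of $A(\Gamma)$. By a), there are surjections $A(K)_i\to A(K)_{d+1-i}$, so $\dim A(K)_i\le\eta_i$ for all $i\le d+1$. Some facet of $\Gamma$ is not in $K$, so $A(K)_{d+1}=0$ by~b), whereas $\eta_{d+1}=1$.

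Fix $j\le d$ and put $M=\F[K]/(\theta_1,\dots,\theta_j)$. Let $\tau$ be a $j$-dimensional face of~$K$. Setting the variables outside $\tau$ to zero maps $M$ onto a polynomial ring in one variable. As the $a_{li}$ are indeterminates, the image of $x_\tau$ is non-zero, while $x_{\tau'}$ maps to zero for every other $j$-dimensional face~$\tau'$. So these monomials are linearly independent in $M_{j+1}$.

On the other hand, $M$ is generated over $\F[\theta_{j+1},\dots,\theta_{d+1}]$ by lifts of a homogeneous basis of $A(K)$. There are $\binom{d+1-i}{j+1-i}$ monomials of degree $j+1-i$ in these $d+1-j$ forms. Hence $K$ has at most
\[
  \dim M_{j+1}\le\sum_{i=0}^{j+1}\binom{d+1-i}{j+1-i}\dim A(K)_i
\]
faces of dimension $j$. Now compare with \eqref{eq:cyclic}.
\end{proof}

\section{An Upper Bound for the Length}
\label{sec:upper}

Whether a point lies below the graph of $f$ can be expressed as a mapping degree. We compute this degree from signs alone, in the spirit of Stenger's formula \cite{Ste}. The computation involves only those sets of tiles that are faces of~$\Gamma$.

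\begin{prop}\label{prop:full}
Let $d\ge1$ and $q\ge d+2$. Let $P_1,\dots,P_m$ be a tiling of $\R^d$ with $m\le q$, and let $f\colon\R^d\to\R$ agree with the affine-linear function $g_i$ on $P_i$. Then there are a $(q,d)$-bounded complex $K$ on $\{1,\dots,m\}$ and integers $c_\tau$ such that
\[
  f=\sum_{\emptyset\ne\tau\in K}c_\tau\max_{i\in\tau}g_i .
\]
\end{prop}

\begin{proof}
We write $[\cdot]$ for the truth value, $0$ or $1$, of a statement. For $(x,t)\in\R^d\times\R$ put $e_i=[t>g_i(x)]$. Our aim is an identity
\begin{equation}\label{eq:indicator}
  [t>f(x)]=\sum_{\tau\in K}c_\tau\prod_{i\in\tau}e_i
\end{equation}
that holds outside the graphs of the $g_i$. The graph of $f$ lies in the union of these graphs. So both sides are constant on each of the finitely many components of the complement, and it suffices to prove \eqref{eq:indicator} at one \emph{test point} $(x,t)$ in each component.

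\medskip\noindent
Step 1: the complex $K$. Choose a $d$-simplex $B$ whose interior meets the interior of every tile and contains the component $x$ of every test point. Identify $\R^d$ with the hyperplane $y_0+\dots+y_d=1$ in $\R^{d+1}$ so that $B$ is the standard simplex. Let $V$ be the parallel hyperplane through~$0$. Let $C_i$ be the cone over $P_i\cap B$, for $i=1,\dots,m$. We add $d+1$ \emph{outer} cones with new labels $\bar0,\dots,\bar d$, namely
\[
  C_{\bar a}:=\{y\mid y_a\le\min(0,y_0,\dots,y_d)\}.
\]
All these cones are pointed, and together they tile $\R^{d+1}$. We apply Section~\ref{sec:sphere} to this tiling, choosing $b_F\in B$ for every cell $F$ in the non-negative orthant. Then $B$ is triangulated by simplices of $\Sigma$, each contained in a tile, and every other simplex of $\Sigma$ lies in an outer cone. After a small perturbation of the test points, each $x$ is interior to a $d$-simplex of~$\Sigma$.

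Let $K$ consist of the faces of $\Gamma$ without outer labels. It is $(q,d)$-bounded by Proposition~\ref{prop:sphere} and Lemma~\ref{lem:count}.

\medskip\noindent
Step 2: a mapping degree. For a test point $(x,t)$, let $\Psi\colon|\Sigma|\to V\times\R$ be affine on each simplex, with
\[
  \Psi(b_F)=\begin{cases}(b_F-x,\ f(b_F)-t)&\text{if }b_F\in B,\\ (0,-1)&\text{otherwise.}\end{cases}
\]
On $B$ we then have $\Psi(y)=(y-x,f(y)-t)$. Fix $\varepsilon>0$ such that $x_a>\varepsilon(f(y)-t)$ for all $a$, all $y\in B$ and all test points. With $g_i'$ denoting the derivative of $g_i$, define linear forms on $V\times\R$ and signs by
\[
  \ell_i(u,r)=r-g_i'(u),\quad s_i=1-2e_i,\qquad
  \ell_{\bar a}(u,r)=-u_a-\varepsilon r,\quad s_{\bar a}=1 .
\]
The forms do not depend on the test point. For every label $i$, outer or not,
\begin{equation}\label{eq:positive}
  F\subseteq C_i\quad\Longrightarrow\quad s_i\ell_i(\Psi(b_F))>0 .
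\end{equation}
Indeed, for $i\in\{1,\dots,m\}$ we have $\ell_i(\Psi(b_F))=g_i(x)-t$. For $i=\bar a$ and $b_F\in B$, the $a$-th coordinate of $b_F$ vanishes, and the value is $x_a-\varepsilon(f(b_F)-t)$. For $i=\bar a$ and $b_F\notin B$, the value is~$\varepsilon$.

Every simplex lies in one of the cones, so $\Psi$ has no zero. Let $\deg\Psi$ be the degree of $\Psi/\|\Psi\|$ as a map between $d$-spheres. We compute it from the preimages of the ray through $(0,1)$. There are none in the outer cones, by \eqref{eq:positive} and $\ell_{\bar a}(0,1)<0$. In $B$ there is none if $f(x)<t$, and the single preimage $x$ if $f(x)>t$. In the second case the local degree is that of $y\mapsto(y-x)/(f(y)-t)$, whose derivative at $x$ is a positive multiple of the identity. So with one choice of orientations for all test points,
\begin{equation}\label{eq:degree}
  \deg\Psi=1-[t>f(x)] .
\end{equation}

\medskip\noindent
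Step 3: a homotopy. Fix an inner product on $V\times\R$ and write $\ell_i=\langle n_i,\cdot\rangle$. Let $\Phi\colon|\Sigma|\to V\times\R$ be affine on each simplex, with $\Phi(b_F)=s_{\nu(F)}n_{\nu(F)}$. We triangulate $|\Sigma|\times[0,1]$ in the standard way: a chain $F_0>\dots>F_j$ and an index $l$ give the simplex with vertices
\[
  (b_{F_0},0),\dots,(b_{F_l},0),\ (b_{F_l},1),\dots,(b_{F_j},1).
\]
Map the vertices at level $0$ by $\Phi$ and those at level $1$ by $\Psi$, and extend affinely. For $k\le l\le k'$ we have $F_{k'}\subseteq C_{\nu(F_k)}$, so $\langle\Phi(b_{F_k}),\Psi(b_{F_{k'}})\rangle>0$ by \eqref{eq:positive}. Every point in the image of the simplex therefore lies on a segment between two vectors with positive inner product, and is non-zero. So $\Phi$ and $\Psi$ are homotopic through maps without zeros, and $\deg\Psi=\deg\Phi$.

\medskip\noindent
Step 4: the degree as a polynomial. Fix a vector $\zeta$ that lies in no proper subspace spanned by some of the~$n_i$. A simplex $\gamma$ of $\Sigma$ contains a $\Phi$-preimage of the ray through $\zeta$ only if the vectors $s_in_i$, $i\in\nu(\gamma)$, form a basis in which $\zeta$ has positive coordinates. In that case it contributes $\pm1$ to the degree, according to the orientations of $\gamma$ and of this basis. So the contribution of $\gamma$ depends on the test point only through the values $e_i$ with $i\in\nu(\gamma)\cap\{1,\dots,m\}$, and this set is a face of~$K$.

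An integer-valued function of finitely many variables in $\{0,1\}$ is a multilinear polynomial with integer coefficients. Summing over $\gamma$ and using \eqref{eq:degree}, we obtain \eqref{eq:indicator}.

\medskip\noindent
Step 5: integration. Fix any $x\in\R^d$. Letting $t\to-\infty$ and $t\to+\infty$ in \eqref{eq:indicator} gives $c_\emptyset=0$ and $\sum_\tau c_\tau=1$. Integrating over $t\in[-L,L]$, for large $L$, gives
\[
  L-f(x)=\sum_{\emptyset\ne\tau\in K}c_\tau\Bigl(L-\max_{i\in\tau}g_i(x)\Bigr),
\]
and the terms with $L$ cancel.
\end{proof}

\begin{rem}
The Lefschetz theorem is needed only for the exact constants. Stanley's upper bound theorem \cite{Sta}, applied to $\Gamma$ itself, already bounds the number of $j$-dimensional faces of $K$ by $N_j(q+d+1,d)=O(q^{\lceil d/2\rceil})$.
\end{rem}

\section{Reducing the Height}
\label{sec:height}

In this section we show that functions of height at most $h$ can be distinguished on a suitable affine subspace of dimension~$h$. A representation found on that subspace is then valid everywhere.

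\begin{lem}\label{lem:hyperplane}
Let $u\colon\R^n\to\R$ be a non-zero piecewise linear function of height less than~$n$. Then there are non-zero vectors $v_1,\dots,v_s$ with the following property. If $\xi$ is a linear form that is non-zero on all of them, then $u$ vanishes identically on only finitely many of the hyperplanes $\xi=c$.
\end{lem}

\begin{proof}
Write $u$ in the form \eqref{eq:rep} with $|A_k|\le n$. For each $k$ there is a vector $v_k\ne0$ on which the derivatives of all elements of $A_k$ take the same value. Then $\max(A_k)$ is affine-linear along every line in direction $v_k$.

Let $\xi$ be as in the statement. The image of $\{u\ne0\}$ under $\xi$ is a finite union of intervals. If its complement is infinite, then $u$ vanishes on a slab $a\le\xi\le b$ with $a<b$. Rescale the $v_k$ so that $\xi(v_k)>0$ and so that $v:=2\sum_kv_k$ satisfies $\xi(v)\le b-a$. Put $\delta=\min_k\xi(v_k)$.

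The operator $D_k\varphi(x)=\varphi(x+2v_k)-2\varphi(x+v_k)+\varphi(x)$ annihilates $\max(A_k)$. These operators commute, so $D_1\cdots D_su=0$. Expanding this equation expresses $u(x)+u(x+v)$ as a linear combination of values $u(x+v')$ with $\delta\le\xi(v')\le\xi(v)-\delta$. Therefore $u$ also vanishes on the slab $a-\delta\le\xi\le b+\delta$. Repeating the step gives $u=0$, a contradiction.
\end{proof}

\begin{lem}\label{lem:subspace}
Let $h\le n$, and let $\mathcal U$ be a countable set of non-zero piecewise linear functions on $\R^n$ of height at most~$h$. Then there is an affine subspace $E$ of dimension $h$ on which no member of $\mathcal U$ vanishes identically.
\end{lem}

\begin{proof}
There is nothing to prove for $n=h$. If $n>h$, choose $\xi$ non-zero on the countably many vectors that Lemma~\ref{lem:hyperplane} provides for the members of~$\mathcal U$. Then choose $c$ outside the countably many exceptional values. The restrictions to the hyperplane $\xi=c$ are non-zero and have height at most $h$, so we may use induction on~$n$.
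\end{proof}

\begin{thm}\label{thm:main}
Let $f\colon\R^n\to\R$ be a piecewise linear function of height $h\ge1$ with at most $q$ pieces, where $q\ge h+2$. Let $g_i$ be its constituent on the $i$-th tile. Then
\[
  f=\sum_{\emptyset\ne\tau\in K}c_\tau\max_{i\in\tau}g_i
\]
for some integers $c_\tau$ and some $(q,h)$-bounded complex $K$ on the set of tiles. In particular, this representation has the least possible arity $h+1$, at most $N_h(q,h)-1$ of its maxima have $h+1$ arguments, and its length is $O(q^{\lceil h/2\rceil})$ with a constant that depends only on~$h$.
\end{thm}

\begin{proof}
We have $h\le n$ by Proposition~\ref{prop:full}. Let $\mathcal U$ contain all non-zero functions $f-\varphi$, where $\varphi$ is an integral linear combination of maxima of at most $h+1$ of the~$g_i$. For each facet of each tile $P_i$, let $\mathcal U$ also contain an affine-linear function whose zero set is the hyperplane of this facet. The set $\mathcal U$ is countable, and its members have height at most~$h$. Let $E$ be the subspace given by Lemma~\ref{lem:subspace}.

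The $h$-dimensional sets among the $P_i\cap E$ cover $E$. Their interiors in $E$ are disjoint, because $E$ lies in no facet hyperplane. So they form a tiling of $E\cong\R^h$. Proposition~\ref{prop:full}, applied to $f|_E$, gives a $(q,h)$-bounded complex $K$ and integers $c_\tau$ such that $\varphi=\sum_\tau c_\tau\max_{i\in\tau}g_i$ agrees with $f$ on~$E$. Then $f-\varphi$ is not a member of $\mathcal U$, which means that $f=\varphi$ on all of~$\R^n$.
\end{proof}

The condition $q\ge h+2$ excludes no function, since $q$ is only an upper bound. The same argument shows that any given representation can be brought to the least arity term by term, without new arguments.

\begin{thm}\label{thm:terms}
Suppose that $f=\sum_k\alpha_k\max(A_k)$ has height $h\ge1$. Then $f=\sum_k\alpha_k\varphi_k$, where $\varphi_k$ is an integral linear combination of $O(|A_k|^{\lceil h/2\rceil})$ maxima of at most $h+1$ elements of~$A_k$. The constant depends only on~$h$.
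\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:subspace} to the countable set of non-zero functions $f-\sum_k\alpha_k\varphi_k$, where each $\varphi_k$ ranges over the integral linear combinations of maxima of at most $h+1$ elements of~$A_k$. On the resulting subspace $E$, the function $\max(A_k)$ has at most $|A_k|$ pieces, each given by an element of~$A_k$. Proposition~\ref{prop:full} provides a combination $\varphi_k$ of the stated length that agrees with $\max(A_k)$ on~$E$. Then $f-\sum_k\alpha_k\varphi_k$ vanishes on $E$, and hence everywhere.
\end{proof}

\begin{exa}
Formula \eqref{eq:cyclic} gives the following bounds, in any number of variables. A function of height $2$ with $q\ge4$ pieces needs at most $2q-5$ maxima of three constituents, $3q-6$ maxima of two, and $q$ single constituents. A function of height $3$ with $q\ge5$ pieces needs at most $q(q-3)/2-1$ maxima of four constituents, and $O(q^2)$ smaller ones.
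\end{exa}

\section{A Lower Bound for the Length}
\label{sec:lower}

We call $x$ a \emph{corner} of a function $f\colon\R^h\to\R$ if, near $x$, the function $f$ is the maximum of $h+1$ affine-linear functions that agree at $x$ and have affinely independent derivatives.

\begin{lem}\label{lem:corner}
Let $f\colon\R^h\to\R$ be given by \eqref{eq:rep}, and let $x$ be a corner of~$f$. Then some $A_k$ contains $h+1$ functions that agree at $x$ and have affinely independent derivatives.
\end{lem}

\begin{proof}
Suppose not. After an affine change of coordinates and subtraction of an affine-linear function, we may assume that $x=0$ and that $f=\max(0,x_1,\dots,x_h)$ near~$0$. Let $A_k'$ be the set of linear parts of those elements of $A_k$ that attain the maximum at~$0$. Then
\[
  \max(0,x_1,\dots,x_h)=\sum_k\alpha_k\max(A_k')
\]
near $0$, and by positive homogeneity everywhere.

By assumption, each $A_k'$ lies in an affine hyperplane of the dual space. So $\max(A_k')$ is the sum of a linear function and a piecewise linear function of $h-1$ linear forms. By Proposition~\ref{prop:full} (or trivially, if $h=1$), its height is at most $h-1$. But $\max(0,x_1,\dots,x_h)$ has height $h$ by \cite[Section~5]{KMPS}, a contradiction.
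\end{proof}

\begin{thm}\label{thm:lower}
Let $1\le h\le n$ and $q\ge h+2$. There is a convex function $f\colon\R^n\to\R$ of height $h$ with $q$ pieces such that every representation \eqref{eq:rep} of arity at most $r$, with real coefficients and arbitrary affine-linear arguments, contains at least
\[
  \bigl(N_h(q,h)-1\bigr)\Big/\binom{r}{h+1}
\]
maxima with more than $h$ arguments. In particular, the bound $N_h(q,h)-1$ in Theorem~\ref{thm:main} is attained, and the exponent $\lceil h/2\rceil$ cannot be lowered by allowing any larger fixed arity.
\end{thm}

\begin{proof}
Let $Q\subset\R^{h+1}$ be a polar of the cyclic polytope with $q$ vertices. It is a simple polytope with $q$ facets and $N_h(q,h)$ vertices. Choose an affine-linear function $\ell$ that is negative at one vertex of $Q$ and positive at all others. A projective transformation sending $\{\ell=0\}$ to infinity maps $Q\cap\{\ell>0\}$ to a polyhedron $Q'$ with $q$ facets and $N_h(q,h)-1$ simple vertices.

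The recession cone of $Q'$ is a cone over the $h$-simplex $Q\cap\{\ell=0\}$, so it has interior points. Take one of them as the upward direction. Then $Q'$ is the epigraph of a maximum $f$ of $q$ affine-linear functions on $\R^h$, and its vertices lie over $N_h(q,h)-1$ different corners of~$f$.

Any $h+1$ functions with affinely independent derivatives agree at exactly one point of $\R^h$. So in Lemma~\ref{lem:corner}, one set $A_k$ accounts for at most $\binom{r}{h+1}$ corners, and for none if $|A_k|\le h$. This proves the bound for $n=h$, and shows that $f$ has height~$h$. For $n>h$, regard $f$ as a function of the first $h$ variables and restrict any representation to $\R^h\times\{0\}$.
\end{proof}

\section{Uniqueness of the Reduction}
\label{sec:unique}

We recall the algorithm \textit{reduceMax} from \cite[Section~3]{KMPS}. Call a finite set of affine-linear functions \emph{independent} if the derivatives of its elements are affinely independent. If $R$ is not independent, the algorithm picks a vector $\alpha\ne0$ with $\sum_{g\in R}\alpha_g=0$ for which $c=\sum_{g\in R}\alpha_gg$ is constant. It splits $R$ into the parts $\alpha_g>0$ and $\alpha_g\le0$. If $c>0$, the first part is called $T$ and the second $S$; otherwise the names are exchanged. In both cases $\max(T)\ge\min(S)$, and $\max(R)$ is replaced by
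\begin{equation}\label{eq:step}
  (-1)^{|S|+1}\sum_{M\subsetneq S}(-1)^{|M|}\max(M\cup T).
\end{equation}
This is repeated until all argument sets are independent, and equal terms are collected. It is conjectured in \cite{KMPS} that the result does not depend on the choices of~$\alpha$.

\begin{exa}
For $R=\{0,x_1,x_2,x_1+x_2\}$, the choices $\alpha=\pm(1,-1,-1,1)$ lead to the two different outputs
\begin{gather*}
  \max(0,x_1,x_1+x_2)+\max(0,x_2,x_1+x_2)-\max(0,x_1+x_2),\\
  \max(0,x_1,x_2)+\max(x_1,x_2,x_1+x_2)-\max(x_1,x_2).
\end{gather*}
So the conjecture is false as stated. Also, neither output has the least arity, since $\max(R)=\max(0,x_1)+\max(0,x_2)$.
\end{exa}

We say that $R$ is in \emph{general position} if every subset of $R$ whose elements agree at some point is independent.

\begin{thm}\label{thm:unique}
The output of \textit{reduceMax} is independent of all choices for every non-empty subset of $R$ if and only if $R$ is in general position.
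\end{thm}

\begin{proof}
Let $R$ be in general position. Its subsets are in general position too, so it suffices to consider the input $R$. For $g\in R$ and $U\subseteq R$, put $e_g=[t>g(x)]$ and $e_U=\prod_{g\in U}e_g$. The inequality $\max(T)\ge\min(S)$ gives $e_T\prod_{g\in S}(1-e_g)=0$. Expanding the product shows that the step \eqref{eq:step} remains valid when each $\max(U)$ is replaced by~$e_U$. So every output $\sum_Uc_U\max(U)$ satisfies $e_R=\sum_Uc_Ue_U$. It is therefore enough to show that the functions $e_U$, for independent sets $U$, are linearly independent.

Suppose that $\sum_Uc_Ue_U=0$, and let $U$ be maximal under inclusion with $c_U\ne0$. The graphs of the elements of $U$ meet transversally in a non-empty affine subspace~$L$. If the graph of some $g\in R\setminus U$ contained $L$, then $U\cup\{g\}$ would agree at a point without being independent. So $L$ has a point on no other graph. Near this point, the $e_g$ with $g\notin U$ are constant, while those with $g\in U$ take all $2^{|U|}$ combinations of values. Our relation thus becomes a multilinear polynomial in $(e_g)_{g\in U}$ that vanishes identically. By maximality, its coefficient at $e_U$ is $c_U$, a contradiction.

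Conversely, suppose that $R$ is not in general position. Take a minimal subset $U$ that agrees at a point and is not independent. By minimality, all proper subsets of $U$ are independent, and a vector $\alpha$ for $U$ has no zero entry. Evaluation at the common point gives $c=0$. So $\alpha$ and $-\alpha$ produce the same two parts with their names exchanged, and the algorithm stops after one step. The first output contains the term $\max(T)$. In the second, every argument set contains the non-empty set $S$, which is disjoint from~$T$. The two outputs are different.
\end{proof}

\section{Conclusion}

Integer coefficients and arguments taken from the constituents are compatible with the least arity of every piecewise linear function. They also cost nothing in the worst-case order of the length, which is $\Theta(q^{\lceil h/2\rceil})$ for height $h$ and $q$ convex pieces. The worst-case number of maxima with $h+1$ arguments is exactly $N_h(q,h)-1$. The algorithm of \cite{KMPS} has a unique output for inputs in general position, but not for all inputs.

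Two questions remain. Our upper and lower bounds for the total length differ by a factor of less than $2^{h+2}$, and we do not know the exact worst case. Also, the proof of Proposition~\ref{prop:sphere} uses that the tiles have disjoint interiors. We do not know whether Theorem~\ref{thm:main} extends to covers by $q$ convex sets that may overlap.

\begin{thebibliography}{BHRSY26}

\bibitem[Adi18]{Adi}
K.~Adiprasito, \emph{Combinatorial Lefschetz theorems beyond positivity}, arXiv:1812.10454, 2018.

\bibitem[ABMM18]{ABMM}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee, \emph{Understanding deep neural networks with rectified linear units}, ICLR, 2018.

\bibitem[Bj\"o95]{Bj}
A.~Bj\"orner, \emph{Topological methods}, Handbook of Combinatorics, Elsevier, 1995, 1819--1872.

\bibitem[BDL21]{BDL}
J.~Briggs, M.~G. Dobbins, and S.~Lee, \emph{Transversals and colorings of simplicial spheres}, arXiv:2111.06560, 2021.

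\bibitem[BHRSY26]{BHRSY}
F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff, \emph{Two ReLU layers is all you need}, arXiv:2610.28587, 2026.

\bibitem[Ede95]{Ede}
H.~Edelsbrunner, \emph{Algebraic decomposition of non-convex polyhedra}, Proc. 36th IEEE FOCS, 1995, 248--257.

\bibitem[HBDS23]{HBDS}
C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella, \emph{Towards lower bounds on the depth of ReLU neural networks}, SIAM J. Discrete Math. \textbf{37} (2023), 997--1029.

\bibitem[Kal91]{Kal}
G.~Kalai, \emph{The diameter of graphs of convex polytopes and $f$-vector theory}, Applied Geometry and Discrete Mathematics, DIMACS Series 4, Amer. Math. Soc., 1991, 387--411.

\bibitem[KX23]{KX}
K.~Karu and E.~Xiao, \emph{On the anisotropy theorem of Papadakis and Petrotou}, Algebr. Comb. \textbf{6} (2023); arXiv:2204.07758.

\bibitem[KV08]{KV}
M.~K\"oppe and S.~Verdoolaege, \emph{Computing parametric rational generating functions with a primal Barvinok algorithm}, Electron. J. Combin. \textbf{15} (2008), R16.

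\bibitem[KMPS23]{KMPS}
C.~Koutschan, B.~Moser, A.~Ponomarchuk, and J.~Schicho, \emph{Representing piecewise linear functions by functions with small arity}, arXiv:2305.16933, 2023.

\bibitem[KPS24]{KPS}
C.~Koutschan, A.~Ponomarchuk, and J.~Schicho, \emph{Representing piecewise-linear functions by functions with minimal arity}, arXiv:2406.02421, 2024.

\bibitem[PP20]{PP}
S.~A. Papadakis and V.~Petrotou, \emph{The characteristic 2 anisotropicity of simplicial spheres}, arXiv:2012.09815, 2020.

\bibitem[Spa66]{Spa}
E.~H. Spanier, \emph{Algebraic Topology}, McGraw-Hill, 1966.

\bibitem[Sta75]{Sta}
R.~P. Stanley, \emph{The upper bound conjecture and Cohen--Macaulay rings}, Stud. Appl. Math. \textbf{54} (1975), 135--142.

\bibitem[Ste75]{Ste}
F.~Stenger, \emph{Computing the topological degree of a mapping in $\R^n$}, Numer. Math. \textbf{25} (1975), 23--38.

\bibitem[WS05]{WS}
S.~Wang and X.~Sun, \emph{Generalization of hinging hyperplanes}, IEEE Trans. Inform. Theory \textbf{51} (2005), 4425--4431.

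\bibitem[Wil57]{Wil}
R.~L. Wilder, \emph{Monotone mappings of manifolds}, Pacific J. Math. \textbf{7} (1957), 1519--1528.

\bibitem[Zan25]{Zan}
L.~Zanotti, \emph{Linear-size neural network representation of piecewise affine functions in $\R^2$}, arXiv:2503.13001, 2025.

\bibitem[Zie95]{Zie}
G.~M. Ziegler, \emph{Lectures on Polytopes}, Springer, 1995.

\end{thebibliography}

\end{document}
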